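# The approximability threshold of counting frequent sets under the randomized Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well the logarithm of the number of frequent sets over $n$ items can be approximated in randomized polynomial time. Boley and Grosskreutz excluded a factor $n^\delta$, for some $\delta>0$, unless NP has subexponential randomized algorithms. Under a stronger assumption, the randomized Satisfiability Hypothesis, we show that the optimal factor is $\sqrt n/(\log n)^{1+o(1)}$, where errors in both directions are allowed. A sampling algorithm unconditionally achieves $\sqrt n/(c\log n)$ for every constant $c$. Conversely, under the hypothesis, no polynomial time algorithm distinguishes $2^{n-o(n)}$ frequent sets from at most $2^{(\log n)^{2+\epsilon}}$, for any fixed $\epsilon>0$.

**Keywords** Frequent itemsets · Approximate counting · Hardness of approximation · Multiplicity codes

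## 1 Introduction

The output of a frequent set miner ranges from a single set to all $2^n$ subsets of the items. An estimate of its size, even a crude one, tells a user whether a frequency threshold is affordable. With this application in mind, Boley and Grosskreutz [5] studied approximation algorithms for the following task.

**Problem 1** (#-FREQUENT SETS) For a dataset $\mathcal D$ over $n$ items and a threshold $f$, determine the size of the family $\mathcal F$ of all sets that lie in at least $f$ transactions.

Their main theorem states that $\log|\mathcal F|$ cannot be approximated within $n^\delta$ for some unspecified $\delta>0$, unless NP has subexponential randomized algorithms. In their convention, which we adopt, an estimate may err in either direction, so the factor $\sqrt n$ is trivial.

We locate the boundary between the feasible and the infeasible factors, including the power of the logarithm.

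- For every constant $c$, the factor $\sqrt n/(c\log n)$ is achievable in randomized polynomial time.
- For every $\epsilon>0$, the factor $\sqrt n/(\log n)^{1+\epsilon}$ is not achievable, provided that satisfiability of formulas of size $N$ requires randomized time $2^{N^{1-o(1)}}$.

Section 2 discusses the meaning of these bounds and earlier work, and Sect. 3 fixes notation. The hardness theorem is stated in Sect. 4 and the matching estimator is analyzed in Sect. 5. The reduction behind the theorem uses a fingerprinting scheme, developed in Sect. 6, and is carried out in Sect. 7. We conclude in Sect. 8.

## 2 Motivation

### 2.1 Frequency plots

A frequency plot shows $\log|\mathcal F|$ as a function of the threshold. Its most basic use is to separate thresholds with moderate output from thresholds with exponential output. Our estimator can always separate height $O(\log^2 n)$ from height $\Omega(n)$.

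Under our hypothesis, height $(\log n)^{2+\epsilon}$ already cannot be separated from height $n-o(n)$. This remains so if the plot may also misplace the threshold by any fixed power of $\log n$.

### 2.2 Related work and objections

Exact counting is #P-hard, as shown by Gunopulos et al. [7]. The bound of [5] comes from the hardness of finding a largest frequent set [4], which rests on Khot's result for balanced bicliques [11]. Finding a largest frequent set is also known as maximum $k$-subset intersection. Xavier [18] proved polynomial inapproximability for it under Khot's assumption, and Lin [13] proved a parameterized gap result.

Balanced biclique is hard to approximate within $n^{1-\epsilon}$ under a strong form of the Unique Games Conjecture [3] or under the Small Set Expansion Hypothesis [14], together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The argument of [5] turns this into the factor $n^{1/2-\epsilon}$ for $\log|\mathcal F|$, the strongest bound we can derive from the published literature. That route cannot reach our threshold, because balanced biclique can be approximated within $O(n(\log\log n/\log n)^3)$ [15].

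Our proof borrows from several sources. Lemma 7 is a variant of the theorem of Kalev and Ta-Shma [9] that multiplicity codes give lossless expanders. Its proof follows theirs, which builds on Guruswami, Umans and Vadhan [8] and on Kopparty [12]. Using one code symbol of every variable to select values from short lists is an idea from threshold graph composition (see [10]). Drawing items at random is in the spirit of randomized graph products [2]. What we add is a fingerprinting scheme whose keys are very numerous although they overlap heavily, together with the reduction built on it.

One may object that our assumption is stronger than that of [5]. It is, and we do not prove our bound under theirs. At the end of Sect. 4 we show that a reduction efficient enough for that purpose would itself refute the randomized Satisfiability Hypothesis.

## 3 Preliminaries

Logarithms are binary, and $\mathrm e$ denotes Euler's number. All approximation guarantees concern sufficiently large $n$.

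### 3.1 Frequent sets

A *dataset* $\mathcal D$ is a multiset of subsets of an $n$-element set $E$. The elements of $E$ are *items* and the members of $\mathcal D$ are *transactions*. The *support* of $F\subseteq E$ is the number of transactions containing $F$. For $1\le f\le|\mathcal D|$, the set $F$ is *frequent* if its support is at least $f$. A *relative* threshold $\rho\in(0,1)$ stands for $f=\lceil\rho|\mathcal D|\rceil$.

Let $K$ be the largest size of a frequent set, and suppose $K\ge1$. Subsets of frequent sets are frequent, and $\sum_{i\le K}\binom ni\le(\mathrm en/K)^K$. Hence

$$K\le\log|\mathcal F|\le K\log(\mathrm en/K).\tag{1}$$

For $1\le i\le K$, the fraction $q_i$ of $i$-element sets that are frequent satisfies

$$q_i\ge\binom Ki\Big/\binom ni\ge\Big(\frac K{\mathrm en}\Big)^i.\tag{2}$$

### 3.2 Probabilistic approximation algorithms

A *BP-algorithm* is a randomized algorithm that is correct with probability at least $3/4$ on every admissible input. It *approximates* a quantity $L$ *within* $\alpha$ if the correct outputs are those in $[L/\alpha,\alpha L]$. Such an algorithm distinguishes $L\ge L_1$ from $L\le L_0$ whenever $L_1>\alpha^2L_0$.

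### 3.3 Satisfiability

The *size* of a 3-CNF formula is its number of variables plus its number of clauses. The *randomized Satisfiability Hypothesis* (rSH) states that, for every $\delta>0$, no BP-algorithm decides satisfiability of 3-CNF formulas of size $N$ in time $2^{O(N^{1-\delta})}$.

The deterministic version is due to Stearns and Hunt [17]. See [16] for equivalent formulations, and for an account of why it is unaffected by the recent refutations of the Exponential Time Hypothesis.

We use the PCP theorem of nearly linear size, proved by Dinur [6] building on Ben-Sasson and Sudan [1].

**Theorem 2** ([6]) *There are a constant $\gamma>0$ and a polynomial time map from 3-CNF formulas of size $N$ to 3-CNF formulas of size at most $N(\log N)^{O(1)}$ with the following properties. Satisfiable formulas are mapped to satisfiable formulas. Unsatisfiable formulas are mapped to $\gamma$-unsatisfiable formulas, meaning that every assignment violates at least a $\gamma$ fraction of the clauses.*

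## 4 Problem complexity

By Eq. (1), a gap in the size of the largest frequent set gives a gap in the count. Our main result provides the following gap.

**Theorem 3** *Assume rSH. For every $\epsilon\in(0,1)$ and every integer $a\ge1$ there is an $\eta>0$ such that no BP-algorithm with running time $2^{O((\log n)^{1+\eta})}$, given a threshold $f$ and a dataset with $n$ items and at most $n$ transactions, distinguishes the following cases:*

*(A) some frequent set has at least $(1-(\log n)^{-\eta})n$ items;*

*(B) every set of support at least $f/(\log n)^a$ has fewer than $(\log n)^{1+\epsilon}$ items.*

The theorem follows from a reduction that we construct in Sect. 7.

**Proposition 4** *For $\epsilon$ and $a$ as above there are an $\eta\in(0,1)$ and a randomized algorithm with the following behavior. Given a 3-CNF formula $\varphi$ of sufficiently large size $N$, it outputs a threshold and a dataset with $n=2^{\lceil N^{1-\eta}\rceil}$ items and at most $n$ transactions, in time $n^{O(1)}$. With probability $1-o(1)$, the output satisfies (A) if $\varphi$ is satisfiable, and (B) if $\varphi$ is $\gamma$-unsatisfiable.*

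*Proof of Theorem 3* Suppose that a distinguishing algorithm exists. Given a formula of size $N_0$, apply Theorem 2 to obtain a formula of size $N\le N_0(\log N_0)^{O(1)}$. Then apply Proposition 4 and run the algorithm. This decides satisfiability with probability $3/4-o(1)$, which a constant number of repetitions raises above $3/4$. The running time is
$$2^{O(N^{(1-\eta)(1+\eta)})}+N_0^{O(1)}\le2^{O(N_0^{1-\eta^2/2})},$$
contradicting rSH. □

**Corollary 5** *Assume rSH and let $\epsilon\in(0,1/2)$. No polynomial time BP-algorithm*

1. *approximates $\log|\mathcal F|$ within $\sqrt n/(\log n)^{1+\epsilon}$,*
2. *approximates $|\mathcal F|$ within $2^{(1/2-\epsilon)n}$, or*
3. *finds a frequent set with at least $K(\log n)^{1+\epsilon}/n$ items.*

*The same holds for every fixed relative threshold $\rho\in(0,1)$.*

*Proof* Use Theorem 3 with $\epsilon/2$. In case (A) we have $\log|\mathcal F|\ge K\ge n-o(n)$. In case (B) we have $K<(\log n)^{1+\epsilon/2}$, so $\log|\mathcal F|\le(\log n)^{2+\epsilon/2}$. Each of the three algorithms would separate these cases.

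For a relative threshold, let $m=Cn$ with a sufficiently large integer $C=C(\rho)$. Add $\lceil\rho m\rceil-f$ copies of $E$ to the dataset, and then add empty transactions until there are $m$ in total. The sets that are frequent for $\rho$ in the new dataset are exactly those that were frequent for $f$. □

The next section matches the first bound. The second is matched by always answering $2^{n/2}$. The third is matched by the folklore method of splitting the items into groups of size $\lceil\log n\rceil$ and searching each group exhaustively.

We now return to the strength of the assumption. By Eq. (2), a random set of $k=\lceil(\log n)^{1+\epsilon}\rceil$ items is frequent with probability at least $(2\mathrm e)^{-k}$ in case (A). In case (B) it is never frequent. The cases can therefore be separated in time $2^{O((\log n)^{1+\epsilon})}$.

Consequently, a reduction from satisfiability to this gap that ran in time $2^{O(N^\delta)}$, with $\delta<1/(1+\epsilon)$, would refute rSH. Hardness proofs under the assumption of [5] use reductions with arbitrarily small $\delta$.

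## 5 Monte Carlo estimation

Sampling from the whole power set rarely produces a frequent set. Sampling each cardinality separately works well enough to match Corollary 5.

### 5.1 Estimator

Fix $c\ge1$, and put $C=\lceil8c^2\rceil$ and $\alpha=\sqrt n/(c\log n)$.

1. If no single item is frequent, return $0$.
2. For each $i\in\{1,\dots,n\}$, draw $n^{C+1}$ independent uniform $i$-element sets. Call $i$ *confirmed* if at least one of them is frequent.
3. Let $Z$ be the maximum of $1$ and of the numbers $\log\binom ni-(C+3)\log n$ for confirmed $i$.
4. Return a rational number in $[\alpha Z/2,\alpha Z]$.

### 5.2 Performance

**Theorem 6** *For every constant $c\ge1$, this procedure is a polynomial time BP-algorithm that approximates $\log|\mathcal F|$ within $\sqrt n/(c\log n)$.*

*Proof* Write $L=\log|\mathcal F|$. Step 1 is exact when $K=0$, so let $K\ge1$. It suffices to show that, with probability $1-o(1)$,

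$$Z\le L\le\frac{4n}{C\log^2n}\,Z,\tag{3}$$

since the right-hand side is at most $\alpha^2Z/2$.

An index $i$ with $q_i<n^{-C-3}$ is confirmed with probability at most $n^{-2}$. With probability at least $1-1/n$, no such index is confirmed. Together with $L\ge1$, this gives $Z\le L$.

If $K<n/\log^4n$, then Eq. (1) gives $L\le2n/\log^3n$. The upper bound in Eq. (3) then follows from $Z\ge1$.

Otherwise $\kappa=\log(\mathrm en/K)$ satisfies $1\le\kappa=O(\log\log n)$. Put $i=\lfloor C\log n/\kappa\rfloor$, so that $1\le i\le K$. By Eq. (2) we have $q_i\ge2^{-\kappa i}\ge n^{-C}$. Hence $i$ is confirmed with probability at least $1-\mathrm e^{-n}$, and in that event
$$Z\ge i\log(n/i)-(C+3)\log n\ge(1-o(1))\,\frac{C\log^2n}{\kappa}.$$
On the other hand, Eq. (1) gives $L\le K\kappa=\mathrm en\kappa2^{-\kappa}$. Since $\mathrm e\kappa^22^{-\kappa}<3.1$ for all $\kappa>0$, Eq. (3) follows. □

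## 6 Polynomial fingerprints

The reduction needs a hash function with short output and a very small collision probability. Such a function necessarily has many keys. We also need to represent hash values by labels on a common set of points, so that each key covers a comparatively large fraction of the points. Hyperplanes in $\mathbb F_p^R$ provide both features: their number grows with $R$, while each of them covers a $1/p$ fraction of the space.

In this section $p$ is a prime and $d,s$ are positive integers with $ds<p$. Polynomials and their derivatives are formal.

### 6.1 Derivatives

For a tuple $P$ of polynomials in $m$ variables over $\mathbb F_p$ and a point $\lambda\in\mathbb F_p^m$, let $\operatorname{jet}_\lambda(P)$ list the values at $\lambda$ of all partial derivatives of $P$ that have order less than $s$ in each variable. The next lemma, adapted from [9], says that jets lose almost no information about a small set of tuples.

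**Lemma 7** *Let $\mathcal A$ be a set of $q$-tuples of $m$-variate polynomials of degree at most $d$ in each variable, and suppose $p|\mathcal A|<2^s$. Then, for uniform $\lambda\in\mathbb F_p^m$,*
$$\mathbb E_\lambda\big|\{\operatorname{jet}_\lambda(P):P\in\mathcal A\}\big|\ge(1-ds/p)^m\,|\mathcal A|.$$

*Proof* First let $m=1$. Identify $\mathbb F_p^q$ linearly with the field $\mathbb K$ of order $p^q$. Then $\mathcal A\subseteq\mathbb K[X]$, and the identification respects differentiation and evaluation at points of $\mathbb F_p$.

We show that every nonempty $\mathcal A$ has a member $P$ whose jet differs from the jets of all other members at $p-ds$ or more points. Removing $P$ and using induction on $|\mathcal A|$ then proves the case $m=1$.

For a multilinear $Q\in\mathbb K[U_0,\dots,U_{s-1}]$, write
$$Q[P]=Q(P,P',\dots,P^{(s-1)}).$$
This polynomial has degree at most $ds$. Requiring $Q[P]=0$ for all $P\in\mathcal A$ imposes at most $(ds+1)|\mathcal A|<2^s$ homogeneous linear conditions on the $2^s$ coefficients of $Q$. Choose a nonzero solution of least total degree. It is not constant.

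Let $U_i$ be the variable of largest index that occurs in $Q$. Write $Q=Q_0+U_iQ_1$, where $Q_0$ and $Q_1$ involve only variables of smaller index. The polynomial $Q_1$ is nonzero and has smaller degree than $Q$. Hence $Q_1[P]\ne0$ for some $P\in\mathcal A$, and $Q_1[P](\lambda)\ne0$ for at least $p-ds$ points $\lambda\in\mathbb F_p$.

Fix such a $\lambda$, and suppose that another $\tilde P\in\mathcal A$ has the same jet as $P$ there. Since $s<p$, the difference $\Delta=\tilde P-P$ vanishes at $\lambda$ to some order $\mu$ with $s\le\mu\le d<p$. Therefore $\Delta^{(l)}$ vanishes at $\lambda$ to order exactly $\mu-l$ for each $l\le i$. We have
$$0=Q[\tilde P]-Q[P]=\Delta^{(i)}Q_1[P]+\tilde P^{(i)}\big(Q_1[\tilde P]-Q_1[P]\big)+\big(Q_0[\tilde P]-Q_0[P]\big).$$
The first summand vanishes at $\lambda$ to order exactly $\mu-i$. The other two are divisible by $(X-\lambda)^{\mu-i+1}$, because this power divides $\Delta^{(l)}$ for all $l<i$. This is a contradiction.

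For $m>1$, regard each $P$ as a polynomial in the first variable whose coefficients lie in a finite-dimensional space over $\mathbb F_p$. Taking jets in this variable at $\lambda_1$ gives a set $\mathcal A_{\lambda_1}$ of tuples of polynomials in the other variables. This set has size at most $|\mathcal A|$, and expected size at least $(1-ds/p)|\mathcal A|$. The jets of its members at $(\lambda_2,\dots,\lambda_m)$ are the jets of the members of $\mathcal A$ at $\lambda$. Induction on $m$ completes the proof. □

### 6.2 Hyperplanes

Let $2\le R\le T\le p$, and let $\mathcal P$ be the space of $R$-variate polynomials over $\mathbb F_p$ of total degree at most $d$. Consider the directions
$$v_i=(1,i,\dots,i^{R-1})\in\mathbb F_p^R,\qquad i=1,\dots,T.$$
Any $R$ of them are linearly independent. Let $\partial_i$ be the derivative in direction $v_i$. For $e\in\{0,\dots,s-1\}^T$ put $\partial^e=\partial_1^{e_1}\cdots\partial_T^{e_T}$. The *label* of $g\in\mathcal P$ at $x\in\mathbb F_p^R$ is
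$$J_x(g)=\big(\partial^eg(x)\big)_{e\in\{0,\dots,s-1\}^T}.$$

Let $\mathcal H$ be the set of affine hyperplanes $H=u+\operatorname{span}\{v_i:i\in I\}$ with $I\subseteq\{1,\dots,T\}$ and $|I|=R-1$. Distinct sets $I$ have distinct spans, so $|\mathcal H|=p\binom T{R-1}$.

For each $H$ fix a base point $u$ and put $\pi_H(\lambda)=u+\sum_{i\in I}\lambda_iv_i$. Define
$$h_H(g)=\big((\partial^eg)\circ\pi_H\big)_{e\,:\,e_i=0\text{ for all }i\in I}.$$
This is a tuple of polynomials of degree at most $d$ in $R-1$ variables.

**Lemma 8** *The maps $h_H$ are linear and have the following properties.*

1. *The rank of $h_H$ is at most $Ts(d+1)^{R-1}$.*
2. *For distinct $g,\tilde g\in\mathcal P$ and uniform $H\in\mathcal H$, the probability that $h_H(g)=h_H(\tilde g)$ is at most $1/\binom T{R-1}$.*
3. *For $x=\pi_H(\lambda)$, the lists $J_x(g)$ and $\operatorname{jet}_\lambda(h_H(g))$ agree up to a reordering that depends only on $H$.*

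*Proof* Linearity is clear. Let $\ell$ be a polynomial of degree one that defines $H$.

Every $\partial^e$ has order less than $Ts$. So if $\ell^{Ts}$ divides $g$, then $\ell$ divides every $\partial^eg$, and $h_H(g)=0$. In affine coordinates that include $\ell$, at most $Ts(d+1)^{R-1}$ monomials of degree at most $d$ are not divisible by $\ell^{Ts}$. This proves part 1.

If $h_H(g)=h_H(\tilde g)$, the component $e=0$ shows that $\ell$ divides $g-\tilde g$. This holds for at most $d<p$ hyperplanes, which proves part 2.

By the chain rule, differentiating $(\partial^eg)\circ\pi_H$ with respect to $\lambda_i$ gives $(\partial_i\partial^eg)\circ\pi_H$. Each exponent vector splits uniquely into its part on $I$ and its part outside $I$. This proves part 3. □

## 7 Details of the reduction

We now prove Proposition 4. A transaction will describe a few local assignments together with a fingerprint of a whole assignment. Any sufficiently large set of random items leaves only short lists of local assignments and of fingerprints. For almost every key, a fingerprint then selects from these lists the restrictions of a single global assignment.

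### 7.1 Parameters

Define the constants
$$\sigma=\frac\epsilon{20},\qquad j=\Big\lceil\frac{a+3}\sigma\Big\rceil,\qquad t=4(2j+a+9),\qquad R=\Big\lceil\frac t\sigma\Big\rceil,\qquad\eta=\frac1{4R}.$$
For a formula $\varphi$ of size $N$, put
$$B=\lceil N^\sigma\rceil,\qquad b=\lceil N/B\rceil,\qquad M=B^4,\qquad s=\lceil\log^2N\rceil,$$
$$d=R\lceil b^{1/R}\rceil,\qquad T=\lceil\sqrt d\,\rceil,\qquad n=2^{\lceil N^{1-\eta}\rceil},\qquad k=4BM\log n.$$
Choose a prime $p$ with $2Rtds\le p\le4Rtds$.

From now on $N$ is sufficiently large, and implied constants may depend on $\epsilon$ and $a$. We have $R\le T\le p$ and $b\ge N^{0.9}$, and moreover

$$p^t\le M,\qquad\binom T{R-1}\ge N^{1/4},\qquad k\le(\log n)^{1+\epsilon},\qquad2k\le N^2.\tag{4}$$

Indeed, $p^t=O(N^{t/R}\log^{2t}N)$ and $t/R\le\sigma$. The binomial coefficient is $\Omega(b^{(R-1)/(2R)})=\Omega(N^{0.3})$. Finally, $4BM=O(N^{\epsilon/4})$ and $\sqrt N\le\log n\le N$.

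### 7.2 Blocks and tests

After adding unused variables, split the variables of $\varphi$ into $B$ blocks of $b$ variables each. Give every clause a *type*, which is a triple of blocks that together contain its variables.

Create $M$ independent *tests* as follows. A test draws $s$ independent uniform clauses, and its *scope* consists of the at most $3s$ blocks in their types. An assignment *passes* the test if it satisfies all clauses of $\varphi$ whose variables lie in the scope.

**Lemma 9** *If $\varphi$ is $\gamma$-unsatisfiable, then with probability $1-o(1)$ every assignment passes at most $M/B$ tests.*

*Proof* Call a set $V$ of types *heavy* if at least a $\gamma$ fraction of the clauses have their type in $V$. A test *misses* $V$ if it draws no such clause. For heavy $V$ this has probability at most $\mathrm e^{-\gamma s}$.

There are at most $2^{B^3}$ sets of types. So the probability that some heavy set is missed by $B^3=M/B$ tests is at most $(2M\mathrm e^{-\gamma s})^{B^3}=o(1)$.

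For any assignment, the types of the violated clauses form a heavy set. Every test that the assignment passes misses this set. □

### 7.3 The dataset

Since $\dim\mathcal P=\binom{d+R}R\ge(d/R)^R\ge b$, we can fix $b$ monomials in $\mathcal P$. For a block content $w\in\{0,1\}^b$, let $g_w$ be their linear combination with coefficient vector $w$. The map $w\mapsto g_w$ is injective.

A *key* is a tuple $Y=(H_1,\dots,H_t)\in\mathcal H^t$, and we write $h_Y(g)=(h_{H_1}(g),\dots,h_{H_t}(g))$. A *fingerprint* for $Y$ is any tuple
$$y=\big(h_Y(g_1),\dots,h_Y(g_B)\big)\qquad\text{with }g_1,\dots,g_B\in\mathcal P.$$
Its set of *point tokens* is
$$S(Y,y)=\Big\{\big(x,\,(J_{x_l}(g_\beta))_{l\le t,\,\beta\le B}\big)\;:\;x=(x_1,\dots,x_t)\in H_1\times\dots\times H_t\Big\}.$$
By Lemma 8(3), this set depends only on $Y$ and $y$. A token does not mention the key, so different keys can share tokens.

Regard a fingerprint as one tuple of polynomials in $(R-1)t$ variables, with separate variables for each hyperplane. Derivatives that mix the variables of different hyperplanes vanish. By Lemma 8(3), two fingerprints for $Y$ therefore have the same token at $x$ exactly when they have the same jet at the corresponding point.

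We have $pN^2<2^s$ and $(1-ds/p)^{(R-1)t}\ge1/2$. Hence Lemma 7 gives, for every set $\mathcal A$ of at most $N^2$ fingerprints for $Y$,

$$\Big|\bigcup_{y\in\mathcal A}S(Y,y)\Big|\ge\tfrac12\,|\mathcal A|\,p^{(R-1)t}.\tag{5}$$

A *test token* is a pair $(i,z)$, where $z$ is an assignment to the scope of test $i$ that passes this test.

A *record* consists of a key $Y$, a fingerprint $y$ for $Y$, and a sequence of $j$ test tokens $(i_1,z_1),\dots,(i_j,z_j)$. It must satisfy one condition: whenever some $z_l$ gives content $w$ to block $\beta$, the $\beta$-th entry of $y$ is $h_Y(g_w)$. The *tokens of the record* are its test tokens and the members of $S(Y,y)$.

Now create $n$ items. Each item *vetoes* each test token with probability $1/(BM)$, and each point token with probability $1/(Bp^{Rt})$. All these choices are independent.

For each record, the dataset has one transaction, consisting of the items that veto none of the record's tokens. The threshold is
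$$f=|\mathcal H|^t\,M^j=N^{O(1)}.$$
We also add $f$ empty transactions, so that $f\le|\mathcal D|$.

It remains to bound the size of the construction. By Lemma 8(1), the logarithm of the number of fingerprints for one key is at most
$$Bt\,Ts(d+1)^{R-1}\log p=O\Big(\frac{N\log^3N}{\sqrt d}\Big)=O\big(N^{1-0.45/R}\log^3N\big)=o(\log n).$$
There are at most $M2^{3sb}=n^{o(1)}$ test tokens and $N^{O(1)}$ keys. Since $j$ is constant, there are $n^{o(1)}$ records and tokens in total. In particular $|\mathcal D|\le n$.

The fingerprints for a key form the image of an explicit linear map, so they can be listed from a basis of that image. Each fingerprint and each token takes $s^TN^{O(1)}=n^{o(1)}$ bits to write down. The construction therefore runs in time $n^{O(1)}$.

### 7.4 Satisfiable formulas

Fix a satisfying assignment, with block contents $w_1,\dots,w_B$. For every key $Y$ and every sequence of $j$ tests, form a record from the fingerprint $(h_Y(g_{w_\beta}))_{\beta\le B}$ and the restrictions of the assignment to the $j$ scopes. This gives $f$ distinct records.

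Together these records use one test token for each test. They use at most one point token for each $x\in(\mathbb F_p^R)^t$, because the labels $J_{x_l}(g_{w_\beta})$ do not depend on the key. An item therefore vetoes one of their tokens with probability at most
$$\frac M{BM}+\frac{p^{Rt}}{Bp^{Rt}}=\frac2B.$$

By Markov's inequality, with probability $1-o(1)$ at most $n/\sqrt B\le n(\log n)^{-\eta}$ items do so. The remaining items lie in all $f$ transactions. Thus (A) holds.

### 7.5 Unsatisfiable formulas

Let $\varphi$ be $\gamma$-unsatisfiable, and fix tests that satisfy the conclusion of Lemma 9. Given a set $F$ of items, a token *survives* if no item of $F$ vetoes it. A fingerprint or a record survives if all its tokens do. The support of a nonempty set $F$ is exactly the number of surviving records.

**Lemma 10** *With probability $1-o(1)$, the following holds for every set $F$ of $k$ items. Fewer than $2k$ test tokens survive, and for every key fewer than $2k$ fingerprints survive.*

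*Proof* Fix $F$. Any $2k$ given test tokens all survive with probability at most
$$\exp\Big(-\frac{2k^2}{BM}\Big)\le n^{-4k}.$$
By Eqs. (4) and (5), any $2k$ given fingerprints for one key have at least $kp^{(R-1)t}$ tokens between them. They all survive with probability at most
$$\exp\Big(-\frac{k^2}{Bp^t}\Big)\le\exp\Big(-\frac{k^2}{BM}\Big)\le n^{-4k}.$$

There are at most $n^k$ sets $F$ and at most $n$ keys. There are at most $n^{2k}$ choices for the test tokens, and likewise for the fingerprints of a given key. The total failure probability is therefore at most $n^k(n+1)n^{2k}n^{-4k}=o(1)$. □

Assume the conclusion of Lemma 10, and fix a set $F$ of $k$ items. Let $W\subseteq\{0,1\}^b$ be the set of all block contents that occur in surviving test tokens. Then $|W|\le2kB\le N^3$.

Call a key $Y$ *good* if $w\mapsto h_Y(g_w)$ is injective on $W$, and *bad* otherwise. The set $W$ does not depend on the key. By Lemma 8(2), Eq. (4) and a union bound over pairs in $W$, the fraction of bad keys is at most $N^{6-t/4}$.

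*Bad keys.* For a fixed key and a fixed sequence of $j$ tests, at most $(2k)^{j+1}\le N^{2j+2}$ records survive. So the number of surviving records with a bad key is at most
$$f\,N^{6-t/4}\,N^{2j+2}=fN^{-a-1}.$$

*Good keys.* Fix a good key $Y$ and a surviving fingerprint $y$. Define a global assignment $z^*$ as follows. If some $w\in W$ has $h_Y(g_w)$ equal to the $\beta$-th entry of $y$, then this $w$ is unique, and block $\beta$ receives it. All other blocks are filled with zeros.

Consider a surviving record with key $Y$ and fingerprint $y$. All block contents in its test tokens belong to $W$. By the condition in the definition of a record, each $z_l$ is the restriction of $z^*$ to the scope of test $i_l$. The record is thus determined by $(i_1,\dots,i_j)$, and $z^*$ passes all these tests.

By Lemma 9 there are at most $(M/B)^j$ such sequences. So the number of surviving records with a good key is at most
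$$|\mathcal H|^t\cdot2k\cdot(M/B)^j\le fN^{2-\sigma j}\le fN^{-a-1}.$$

Adding the two bounds, the support of $F$ is at most $2fN^{-a-1}<f/(\log n)^a$. The same bound holds for every superset of $F$. Since $F$ was an arbitrary set of $k\le(\log n)^{1+\epsilon}$ items, (B) holds. This completes the proof of Proposition 4. □

## 8 Conclusion

### 8.1 Summary and discussion

Under rSH, the best factor for approximating $\log|\mathcal F|$ in randomized polynomial time is $\sqrt n/(\log n)^{1+o(1)}$. Under the same hypothesis, the best ratio for finding a largest frequent set is $n/(\log n)^{1+o(1)}$. The matching algorithms access the dataset only by asking whether a set is frequent. In the worst case, reading the transactions therefore improves these factors by at most $(\log n)^{o(1)}$.

The hard datasets are artificial, and the constants in the reduction are large. The theorem does not conflict with the good accuracy that [5] reports on benchmark data.

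### 8.2 Directions for future research

It remains open whether a polynomial time algorithm can replace the constant $c$ in Theorem 6 by a slowly growing function. Our reduction is randomized, and an explicit choice of the items would be the main step towards a version under the deterministic Satisfiability Hypothesis. Finally, the thresholds we construct are large powers of $\log n$. It would be interesting to know the optimal factor when the absolute threshold grows much more slowly.

## References

1. Ben-Sasson E, Sudan M (2008) Short PCPs with polylog query complexity. SIAM J Comput 38(2)
2. Berman P, Schnitger G (1992) On the complexity of approximating the independent set problem. Inf Comput 96(1)
3. Bhangale A, Gandhi R, Hajiaghayi MT, Khandekar R, Kortsarz G (2017) Bi-covering: covering edges with two small subsets of vertices. SIAM J Discrete Math 31(4)
4. Boley M (2007) On approximating minimum infrequent and maximum frequent sets. In: Discovery Science
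5. Boley M, Grosskreutz H (2009) Approximating the number of frequent sets in dense data. Knowl Inf Syst 21(1)
6. Dinur I (2007) The PCP theorem by gap amplification. J ACM 54(3)
7. Gunopulos D, Khardon R, Mannila H, Saluja S, Toivonen H, Sharma RS (2003) Discovering all most specific sentences. ACM Trans Database Syst 28(2)
8. Guruswami V, Umans C, Vadhan S (2009) Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J ACM 56(4)
9. Kalev I, Ta-Shma A (2022) Unbalanced expanders from multiplicity codes. In: APPROX/RANDOM
10. Karthik CS, Livni Navon I (2021) On hardness of approximation of parameterized set cover and label cover: threshold graphs from error correcting codes. In: SOSA
11. Khot S (2006) Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. SIAM J Comput 36(4)
12. Kopparty S (2015) List-decoding multiplicity codes. Theory Comput 11
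13. Lin B (2018) The parameterized complexity of the k-biclique problem. J ACM 65(5)
14. Manurangsi P (2018) Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis. Algorithms 11(1)
15. Manurangsi P (2026) Improved approximation algorithm for maximum balanced biclique. arXiv:2604.27141
16. MIT Hardness Group, Brunner J, Demaine ED, Frei F, Gomez T, Hecher M, Li J, Lynch J (2026) ETH is dead, long live SH. arXiv:2611.02650
17. Stearns RE, Hunt HB III (1990) Power indices and easier hard problems. Math Syst Theory 23
18. Xavier EC (2012) A note on a maximum k-subset intersection problem. Inf Process Lett 112(12)
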